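# Sharp thresholds for the reachability of all supports by Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soussen, Gribonval, Idier and Herzet showed that some subsets of atoms are never recovered by Orthogonal Matching Pursuit (OMP), whatever the amplitudes. We determine how many measurements make such subsets disappear. For $m\times n$ Gaussian dictionaries and subsets of $k$ atoms, with $k\to\infty$ and $n/k\to\infty$, there are two sharp transitions. Let $d_\star=k\log(n/k)/\log k$. When $m-k$ is below $d_\star$, some subset is never entirely selected, for any input and any number of iterations. Between $d_\star$ and $2d_\star$, some subset is unreachable in $k$ steps, but every subset is recovered for suitable amplitudes with $o(k)$ additional steps. Above $2d_\star$, every subset is reachable in $k$ steps. For $n=k^\alpha$, the transitions occur at $m=\alpha k$ and $m=(2\alpha-1)k$, where no restricted isometry property of order $k$ can hold. No dictionary improves on the Gaussian one by more than a constant factor.

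**Index Terms.** Orthogonal Matching Pursuit; reachability; bad recovery condition; delayed recovery; Gaussian dictionaries; phase transition.

## I. Introduction

Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS) build a support one atom at a time. In the worst case over the amplitudes, they recover the same subsets, namely those satisfying Tropp's Exact Recovery Condition (ERC) [1], [2].

They differ in the best case. Soussen, Gribonval, Idier and Herzet [1] call a subset *reachable* when at least one combination of its atoms is exactly recovered. By their results, OLS reaches every subset of $k$ atoms of a generic dictionary with $k+1$ rows, however many atoms it has. For OMP, they gave a bad recovery condition (BRC) which excludes reachability. Their simulations with $k=2$ show that it is met by sufficiently overcomplete Gaussian dictionaries.

### A. Main objective of the paper

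We ask how many rows a dictionary of $n$ atoms needs so that OMP can reach *every* subset of $k$ atoms. Below this number, no assumption on the amplitudes can give a guarantee valid for all supports. Above it, the reachability assumption in the necessary condition of [1, Theorem 5] can be dropped.

### B. Existing results on reachability

The BRC was studied further in [3] for low-pass dictionaries, and reachability is used in [4] to prove that coherence bounds are tight. The general sufficient conditions we know of come from the analysis of decaying vectors:

- Davenport and Wakin [5, Theorem 4.1] assume a Restricted Isometry Property (RIP) of order $k+1$ with constant below $1/3$. This requires $m\gtrsim k\log(n/k)$ [7, Chapter 10].
- Herzet, Drémeau and Soussen [6] assume that the mutual coherence is below $1/k$, and show that this bound cannot be raised. This requires $m\gtrsim\min(n,k^2)$.

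Delayed recovery, in which a few wrong atoms are tolerated, was pointed out by Plumbley [8]. Zhang's guarantee [9] covers all amplitudes, but also relies on the RIP. The probabilistic analyses [10]–[12] concern one fixed or random vector, so they do not exclude exceptional supports.

### C. Thresholds for reachability

Our main results are the following, with $d_\star=k\log(n/k)/\log k$.

- For Gaussian dictionaries, the threshold for reaching all subsets of $k$ atoms is $m-k\sim2d_\star$. The BRC is exactly the obstruction (Theorem 2(a,b)).
- When $o(k)$ wrong selections are allowed, the threshold becomes $m-k\sim d_\star$. Below it, neither more iterations nor arbitrary inputs help (Theorem 2(c,d)).
- As a consequence, the best dictionary needs $\Theta(k\log n/\log k)$ rows for $k$-step reachability (Corollary 1).

The gain over [5] comes from choosing, for each subset, the order in which its atoms are to be selected. A good order exists even when the Gram matrix of the subset has an eigenvalue almost as small as $1/k$.

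For the negative results, we plant a sparse vector near the null space and use the second moment method. This technique comes from spiked Wishart models [13], and such a planting was applied to RIP certification in [14]. Related calculations give the threshold $2k\log(n/k)/\log(1+k/\sigma^2)$ for sparse regression with noise variance $\sigma^2$ [15], and the least singular value over all square Gaussian submatrices [16]. These works do not concern greedy algorithms.

### D. Organization of the paper

Section II gives the definitions. Section III states the main theorem and the steps of its proof, whose details are in the appendices. Section IV compares the result with other dictionaries and other algorithms.

## II. Notations and prerequisites

The dictionary $A=[a_1,\dots,a_n]$ has unit norm atoms in $\mathbb R^m$. For a subset $Q$ of cardinality $|Q|$, $A_Q$ is the corresponding submatrix, $A_Q^\dagger$ its pseudo-inverse, and $P_Q^\perp$ the orthogonal projector onto $\mathrm{span}(A_Q)^\perp$. We denote by $\lambda_\ell(Q)$ the $\ell$-th smallest eigenvalue of $A_Q^tA_Q$. When $A_Q$ is full rank, we set
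$$c_{Q,j}=A_Q^\dagger a_j\quad(j\notin Q),\qquad \Theta_Q=(A_Q^tA_Q)^{-1}.$$
The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

### A. OMP algorithm

Given an input $y$ and a current support $S$, initially empty, OMP forms the residual $r=P_S^\perp y$ and adds to $S$ an index maximizing $|\langle r,a_i\rangle|$. It stops when all these inner products vanish. The selected atoms are thus linearly independent.

A selection is *strict* when the maximizer is unique. If the first $q$ selections for an input $z$ are strict, they remain the same, and strict, for all inputs close enough to $z$ (see [1, Lemma 15]).

### B. Definition of reachable and forbidden subsets

**Definition 1 [Reachability [1, Definition 3]].** $Q$ is *reachable* if, for some input $y=A_Qt$ with all $t_i\ne0$, OMP selects $Q$ in $|Q|$ strict selections. The empty set is reachable.

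**Definition 2 [Delayed reachability].** $Q$ is *reachable with delay $N$* if, for some input $y=A_Qt$ with all $t_i\neq0$, OMP stops after selecting all atoms of $Q$ and at most $N$ others, however ties are broken.

In that case, the final coefficient vector is $t$ padded with zeros.

**Definition 3 [Forbidden subset].** $Q$ is *forbidden* if it is not contained in the OMP support for any $y\in\mathbb R^m$, any tie-breaking rule and any number of iterations.

Any superset of a forbidden subset is forbidden.

### C. Gaussian dictionaries

Let $G=[g_1,\dots,g_n]$ have independent $\mathcal N(0,1)$ entries, and let $a_i=g_i/\|g_i\|$. Set
$$L=k\log(n/k),\qquad d=m-k,\qquad d_\star=L/\log k.$$
We consider any sequence of dimensions such that
$$k\to\infty,\qquad n/k\to\infty,\qquad d/d_\star\to\gamma\in(0,\infty).\tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one. Inequalities stated under (1) are meant for large enough $k$.

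We also set $k_0=\lceil k/\log^2k\rceil$, $k_1=k+2k_0$ and $s=\lceil\log^2k\rceil$. From (1),
$$d\log k\sim\gamma L,\qquad m=o(L),\qquad \log n=o(d),\qquad k_0\log(en/k_0)=o(d).\tag{2}$$
The number of subsets of cardinality at most $k_1$ is at most $(en/k_1)^{k_1}=e^{(1+o(1))L}$.

## III. Overview of our reachability analysis of OMP

### A. The bad recovery condition for OMP

Let $A_Q$ be full rank. We call $i\in Q$ *terminal* for $Q$ if $|c_{Q,j}(i)|<1$ for all $j\notin Q$. In the notation of [1], this is ERC-OMP$(A,Q,Q\setminus\{i\})$. The condition BRC-OMP$(A,Q)$ states that no index is terminal.

**Theorem 1 [Bad recovery with OMP [1, Theorem 7]].** *If $A_Q$ is full rank and BRC-OMP$(A,Q)$ holds, then $Q$ is not reachable.*

The perturbation argument used for OLS in [1, Lemma 3] gives a recursive converse.

**Lemma 1.** *If $i$ is terminal for $Q$ and $Q\setminus\{i\}$ is reachable, then $Q$ is reachable.*

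*Proof:* Let $z$ reach $Q\setminus\{i\}$, and take $y=z+\varepsilon a_i$ with $\varepsilon>0$ small. OMP first selects $Q\setminus\{i\}$. The residual is then $\varepsilon\tilde a_i$, where $\tilde a_i=P^\perp_{Q\setminus\{i\}}a_i$. We have $\langle\tilde a_i,a_i\rangle=\|\tilde a_i\|^2$ and $\langle\tilde a_i,a_j\rangle=\|\tilde a_i\|^2c_{Q,j}(i)$ for $j\notin Q$. Hence $i$ is strictly selected. ∎

### B. Main theorem

**Theorem 2 [Reachability thresholds for Gaussian dictionaries].** *Under (1), the following statements hold w.h.p.*

*(a) If $\gamma>2$, every subset of at most $k$ atoms is reachable.*

*(b) If $\gamma<2$, some subset of $k$ atoms satisfies BRC-OMP, hence is not reachable.*

*(c) If $\gamma>1$, every subset of at most $k$ atoms is reachable with delay $k^{1-(\gamma-1)/(5\gamma)}$.*

*(d) If $\gamma<1$, some subset of $k$ atoms is forbidden.*

### C. Main concepts

In regime (1), the RIP of order $k$ fails. We replace it by the following properties, proved in Appendix B.

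**Lemma 2.** *Under (1), the following hold w.h.p.*

*(G1) $0.98\sqrt m\le\|g_i\|\le1.02\sqrt m$ for all $i$.*

*(G2) $\|A_S^tA_S-I\|\le1/4$ whenever $|S|\le k_0+1$, and $\|A_S\|\le\log k$ whenever $|S|\le k$.*

*(G3) For any fixed $\ell\ge1$ and $\beta>2/(\ell\gamma)$, we have $\lambda_\ell(S)\ge k^{-\beta}$ whenever $\ell\le|S|\le k_1$.*

*(G4) Whenever $|Q|\le k$, every $s\times s$ submatrix of $[c_{Q,j}(i)]_{i\in Q,\,j\notin Q}$ has a singular value below $1/2$.*

Property (G3) explains the two critical values. For $\gamma>2$, every subset has $\lambda_1\gg1/k$. For $\gamma>1$, every subset has $\lambda_1\gg1/k^2$ and $\lambda_2\gg1/k$, so at most one direction is too badly conditioned.

### D. Sufficient conditions of reachability

**Proposition 1 [Reachability of mildly conditioned subsets].** *Assume (G2) and (G4). Every $Q$ with $|Q|\le k$ and $\lambda_1(Q)\ge(\log^7k)/k$ is reachable.*

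If no index were terminal, each true atom would be beaten by some wrong atom. The bound on $\lambda_1$ prevents a few wrong atoms from beating them all, and (G4) prevents many wrong atoms from sharing the task.

The remaining subsets are handled by postponing a small set $T$ of atoms to the end.

**Proposition 2 [Sufficient condition for delayed reachability].** *Let $A$ be any dictionary and $\emptyset\ne T\subseteq Q$, with $Q\setminus T$ reachable. Let $R>0$ and let $N>R|T|^2$ be an integer. Assume that, for every $J$ with $|J|\le N$, $A_{Q\cup J}$ is full rank and $\Theta_{Q\cup J}(i,i)\le R$ for all $i\in T$. Then $Q$ is reachable with delay $R|T|^2$.*

**Lemma 3 [Choice of the postponed atoms].** *Assume (1) with $\gamma>1$, and fix $0<\eta<1-1/\gamma$. W.h.p., every $Q$ with $|Q|\le k$ and $\lambda_1(Q)<(\log^7k)/k$ contains a set $T$ of cardinality $\lceil k^{3\eta/8}\rceil$ such that:*

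*(i) $\lambda_1(Q\setminus T)\ge(\log^7k)/k$;*

*(ii) $\Theta_{Q\cup J}(i,i)\le9k^{1-\eta}$ for all $i\in T$ and all $J$ with $|J|\le k_0$.*

These three statements and Theorem 2(a,c) are proved in Appendix A-A.

### E. Necessary conditions of reachability

Forbidden subsets can be detected from the null space.

**Lemma 4 [Sufficient condition for a forbidden subset].** *If $Az=0$ and $\min_{i\in Q}|z_i|>\sum_{j\notin Q}|z_j|$, with $Q\neq\emptyset$, then $Q$ is forbidden.*

*Proof:* Suppose that all of $Q$ is selected. Let $i$ be its last selected index and $r$ the residual just before that selection. Then $r$ is orthogonal to the other atoms of $Q$, and $|\langle r,a_i\rangle|=\max_j|\langle r,a_j\rangle|>0$. The identity $\langle r,Az\rangle=0$ gives $|z_i|\le\sum_{j\notin Q}|z_j|$, a contradiction. ∎

To find such vectors, we plant one. Given $b\ge1$, draw $x\in\mathbb R^n$ as follows:

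- choose uniformly a subset $Q$ of cardinality $k$ and an index $j\notin Q$;
- draw $|x_i|$, $i\in Q$, independently and uniformly in $[b,2b]$, and set $|x_j|=1$;
- give these entries independent uniform signs, and set all other entries to zero.

Let $\mathbb P_x$ be the law of an $m\times n$ matrix with independent $\mathcal N(0,(I+xx^t)^{-1})$ rows. The *planted law* is the mixture of $\mathbb P_x$ over $x$.

**Lemma 5 [The planting is undetectable].** *Assume (1), and let $kb^2=k^{\beta+o(1)}$ with $\beta\gamma<2$. The total variation distance between the planted law and the law of $G$ tends to zero.*

Lemma 5 is proved in Appendix C. In Appendix A-B, we deduce Theorem 2(b) by taking $b=8$, and Theorem 2(d) by taking $b=\sqrt k$.

## IV. Comparison with other dictionaries and algorithms

### A. Arbitrary dictionaries

Let $m(n,k)$ be the least $m$ for which some $m\times n$ dictionary has all its subsets of at most $k$ atoms reachable. Note that $k+d_\star=k\log n/\log k$.

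**Corollary 1 [Optimal order].** *There is an absolute constant $C$ such that, for all $n>k\ge2$,*
$$\frac17\,\frac{k\log n}{\log k}\le m(n,k)\le C\,\frac{k\log n}{\log k}.$$
*The lower bound holds for every dictionary without a forbidden subset of cardinality $k$.*

*Proof:* For the upper bound, there is $k_\star$ such that $m(n,k)\le k+\lceil3d_\star\rceil$ whenever $k\ge k_\star$ and $n\ge k^2$. Otherwise, a sequence of counterexamples would contradict Theorem 2(a) with $\gamma=3$. For $k\geq k_\star$ and $n<k^2$, deleting atoms gives $m(n,k)\le m(k^2,k)\le4k$.

For $k<k_\star$, normalized random sign vectors provide a dictionary with $O(k_\star^2\log n)$ rows and coherence below $1/(2k-1)$. Then $\|c_{Q,j}\|_1<1$ whenever $|Q|\le k$ [2], and Lemma 1 applies recursively.

The lower bound is a packing argument, of the kind used for Gelfand widths [7, Chapter 10]. Equip $\mathrm{span}(A)$ with the norm $\|y\|_A=\min\{\|u\|_1:Au=y\}$. Let $h=\lfloor k/2\rfloor$, and let $1_P$ be the indicator vector of $P$. The points $A1_P$ with $|P|=h$ have norm at most $h$.

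Suppose that $A(1_P-1_{P'})=Au$ with $P\ne P'$ and $\|u\|_1<1$. Lemma 4 with $z=1_P-1_{P'}-u$ shows that the symmetric difference of $P$ and $P'$ is forbidden. So are its supersets of cardinality $k$.

Hence the open balls of radius $1/2$ centered at these points are disjoint. Comparing volumes,
$$(n/k)^{k/3}\le\binom nh\le(2h+1)^m\le k^{2m}.$$
Thus $6m\ge d_\star$. Also $m\ge k$, since linearly dependent subsets are forbidden. Adding these inequalities gives the result. ∎

### B. Discrimination between OMP, OLS and basis pursuit

OLS reaches all subsets with $k+1$ generic rows [1, Lemma 3]. Basis pursuit recovers all nonnegative $k$-sparse vectors from $2k+1$ trigonometric moments [17]. Among the three algorithms, only OMP therefore needs a number of rows growing with $n$ in order to recover one vector per support. For $n=k^\alpha$ with fixed $\alpha>1$, we obtain:

| Algorithm | Dictionary | Rows for one recovered vector per support |
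|---|---|---|
| OLS, $k$ steps | Gaussian | $k+1$ suffice |
| Basis pursuit | Trigonometric | $2k+1$ suffice |
| OMP, $k+o(k)$ or more steps | Gaussian | threshold at $\alpha k$ |
| OMP, $k$ steps | Gaussian | threshold at $(2\alpha-1)k$ |

These transitions cannot be observed by testing a prescribed subset. Indeed, $(G_Q^\dagger g_j)(i)$ is the ratio of a standard normal variable to an independent $\chi_{m-|Q|+1}$ variable. Its modulus exceeds $1/2$ with probability $e^{-\Omega(d)}$. By (2), (G1) and Lemma 1, a prescribed subset is reachable w.h.p. for every $\gamma>0$.

## V. Conclusions

We located the number of Gaussian measurements at which the unreachable subsets of [1] disappear. It lies below the RIP regime, and the BRC accounts for it exactly. Allowing a vanishing fraction of wrong selections halves the required excess $m-k$, and further iterations bring no first-order gain.

Theorem 2 is asymptotic and does not cover $\gamma=1$ or $\gamma=2$ for the corresponding transition. The inputs we construct have rapidly decreasing amplitudes, and we claim no robustness to noise. The best constant in Corollary 1 remains open.

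## Appendix A. Sufficient and necessary conditions of reachability

### A. Sufficient conditions

*Proof of Proposition 1:* The assumption on $\lambda_1$ passes to nonempty subsets of $Q$. By Lemma 1 and induction, it suffices to find a terminal index in $Q$. Let $q=|Q|$.

If $q\le k_0$, then (G2) gives $\|c_{Q,j}\|\le\|\Theta_Q\|\,\|A_Q^ta_j\|\le\frac43\cdot\frac14<1$. Every index is terminal.

Let $q>k_0$, and suppose that each $i\in Q$ has some $j(i)\notin Q$ with $|c_{Q,j(i)}(i)|\ge1$. Recall that $\|c_{Q,j}\|^2\le1/\lambda_1(Q)$. For a uniformly random $V\subset Q$ of cardinality $s$,
$$\mathbb E\sum_{\substack{i,i'\in V\\ i\ne i'}}c_{Q,j(i)}(i')^2\le\frac{s^2}{q^2}\cdot\frac q{\lambda_1(Q)}\le\frac{s^2k}{k_0\log^7k}<\frac14 .$$
Fix $V$ for which the sum is below $1/4$. The indices $j(i)$, $i\in V$, are distinct, since otherwise one term would be at least 1.

The matrix $[c_{Q,j(i)}(i')]_{i',i\in V}$ has diagonal entries of modulus at least 1 and an off-diagonal part of norm below $1/2$. All its singular values exceed $1/2$, contradicting (G4). ∎

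*Proof of Proposition 2:* Let $z$ reach $Q\setminus T$, and take $y=z+\varepsilon\sum_{i\in T}a_i$ with $\varepsilon>0$ small. OMP first selects $Q\setminus T$. At a later iteration, let $J$ be the set of indices selected outside $Q$, and assume $|J|<N$. Set
$$S=Q\cup J,\qquad\Phi(J)=\sum_{i\in T}\Theta_S(i,i).$$
The residual $r$ lies in $\mathrm{span}(A_S)$ and is orthogonal to the atoms of $S\setminus T$. Thus, for $j\notin S$,
$$\langle r,a_j\rangle=\sum_{i\in T}c_{S,j}(i)\langle r,a_i\rangle.$$
If $j$ is selected, then $\sum_{i\in T}|c_{S,j}(i)|\ge1$, as in the ERC-OMP argument of [1]. Hence $\sum_{i\in T}c_{S,j}(i)^2\ge1/|T|$. Block inversion gives
$$\Theta_{S\cup\{j\}}(i,i)=\Theta_S(i,i)+\frac{c_{S,j}(i)^2}{\|P_S^\perp a_j\|^2}\ge\Theta_S(i,i)+c_{S,j}(i)^2 .$$
Each wrong selection therefore increases $\Phi$ by at least $1/|T|$, and a selection in $T$ leaves it unchanged. Since $\Phi(J)\le R|T|$ for $|J|\le N$, we have $|J|\le R|T|^2<N$ throughout the run.

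When OMP stops, the residual lies in $\mathrm{span}(A)$ and is orthogonal to it, so it is zero. As $A_{Q\cup J}$ is full rank and all amplitudes of $y$ on $Q$ are nonzero, every atom of $Q$ has been selected. ∎

*Proof of Lemma 3:* Set $\theta=\eta/8$ and $p=\lceil k^{3\theta}\rceil$. Fix an integer $\ell_0\ge3$ with $2/(\ell_0\gamma)<\theta$. By Lemma 2, we may assume (G2) and, for $|S|\le k_1$,
$$\lambda_1(S)\ge k^{2\eta-2},\qquad\lambda_2(S)\ge k^{\eta-1},\qquad\lambda_{\ell_0}(S)\ge k^{-\theta},\tag{3}$$
whenever these eigenvalues exist. Let $Q$ be as in the statement. By (G2), $|Q|>k_0$. Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $A_Q^tA_Q$ for $\lambda_1(Q)\le\lambda_2(Q)\le\cdots$, and write $v=v_1$.

*1) At least $k_0$ entries satisfy $|v(i)|\ge1/(4\sqrt k\log k)$.* Otherwise $v=v'+v''$, where $v'$ has fewer than $k_0$ nonzero entries and $\|v''\|\le1/(4\log k)$. Then (G2) gives $\|A_Qv\|\ge\frac{\sqrt3}2\|v'\|-\frac14\ge\frac12$. This contradicts $\lambda_1(Q)<(\log^7k)/k$.

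*2) Few indices violate (ii).* Call $i\in Q$ *fragile* if some $x^{(i)}\in\mathbb R^n$ has at most $k_0$ nonzero entries outside $Q$ and satisfies
$$x^{(i)}_i=1,\qquad\|Ax^{(i)}\|^2\le k^{\eta-1}/9.$$
The quantity $1/\Theta_S(i,i)$ is the squared distance from $a_i$ to $\mathrm{span}(A_{S\setminus\{i\}})$. Hence non-fragile indices satisfy (ii).

Let $i\ne i'$ be fragile, and suppose that $|x^{(i)}_{i'}|<1/2$ and $|x^{(i')}_i|<1/2$. For $x=\mu x^{(i)}+\mu'x^{(i')}$, the entries $i$ and $i'$ alone give $\|x\|^2\ge(\mu^2+\mu'^2)/4$. On the other hand, $\|Ax\|^2\le2(\mu^2+\mu'^2)k^{\eta-1}/9$. Thus $\|Ax\|^2\le\frac89k^{\eta-1}\|x\|^2$ on a two-dimensional space supported by at most $k_1$ indices. This contradicts the bound on $\lambda_2$ in (3).

So, in each pair of fragile indices, one of the two cross entries has modulus at least $1/2$. If there are $F\geq1$ fragile indices, some $x^{(i)}$ has at least $(F-1)/2$ such entries besides $x^{(i)}_i=1$. Then $\|x^{(i)}\|^2\ge F/8$. The bound on $\lambda_1$ in (3) gives $k^{2\eta-2}F/8\le k^{\eta-1}/9$, so $F\le k^{1-\eta}$.

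*3) Choice of $T$.* Write
$$H=\sum_{\ell\ge2}\frac{v_\ell v_\ell^t}{\lambda_\ell(Q)}=H'+H'',$$
where $H'$ collects the terms with $\ell<\ell_0$. By (3), $\operatorname{tr}H'\le\ell_0k^{1-\eta}$ and $\|H''\|\le k^\theta$. At most $\ell_0k^{1-\eta/2}$ diagonal entries of $H'$ exceed $k^{-\eta/2}$.

Since $p+F+\ell_0k^{1-\eta/2}=o(k_0)$, we can choose $p$ of the indices found in step 1 that are not fragile and satisfy $H'(i,i)\le k^{-\eta/2}$. They form $T$. Property (ii) holds, and the restrictions to $T$ satisfy
$$\|v_T\|^2\ge\frac{k^{3\theta-1}}{16\log^2k},\qquad\|H_{TT}\|\le pk^{-\eta/2}+k^\theta\le2k^\theta.\tag{4}$$

*4) Proof of (i).* Let $x\in\mathbb R^Q$ be a unit vector vanishing on $T$. Write $x=\mu v+w$ with $w\perp v$, so that $\|A_Qx\|\ge\|A_Qw\|$. If $\|w\|^2\ge1/2$, then $\|A_Qw\|^2\ge k^{\eta-1}/2$ by (3).

Otherwise $\mu^2\ge1/2$ and $w_T=-\mu v_T$. In the eigenbasis, the Cauchy–Schwarz inequality gives $\langle u,w\rangle^2\le(u^tHu)\|A_Qw\|^2$ for every $u$. Taking $u=w_T$, padded with zeros, and using (4),
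$$\|A_Qw\|^2\ge\frac{\|w_T\|^2}{\|H_{TT}\|}\ge\frac{k^{2\theta-1}}{64\log^2k}.$$
Both lower bounds exceed $(\log^7k)/k$. ∎

*Proof of Theorem 2(a,c):* For (a), apply (G3) with $\ell=1$ and $2/\gamma<\beta<1$, then Proposition 1.

For (c), take $\eta=0.9(1-1/\gamma)$. A subset not covered by Proposition 1 contains a set $T$ given by Lemma 3, and $Q\setminus T$ is reachable by Proposition 1. Apply Proposition 2 with $R=9k^{1-\eta}$ and $N=k_0$, the rank condition following from (3). The delay is at most
$$R|T|^2\le36k^{1-\eta/4}\le k^{1-(\gamma-1)/(5\gamma)}<k_0 .\qquad∎$$

### B. Necessary conditions

By Lemma 5, an event that depends only on the matrix and holds w.h.p. under the planted law also holds w.h.p. under the standard Gaussian law.

*Proof of Theorem 2(b):* Take $b=8$, so that $\beta=1$. Fix $x$, with its subset $Q$ and index $j$, and let $G$ have law $\mathbb P_x$. A row $\omega$ has density proportional to $\exp(-\|\omega\|^2/2-\langle\omega,x\rangle^2/2)$. Completing the square in $\omega_j$ shows that
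$$g_j=-\tfrac12x_jG_Qx_Q+w,\qquad w\sim\mathcal N(0,I/2)\text{ independent of }G_Q,$$
and that the rows of $G_Q$ have inverse covariance $I+x_Qx_Q^t/2$.

Let $i\in Q$. Given $G_{Q\setminus\{i\}}$, the column $g_i$ is Gaussian, with mean in $\mathrm{span}(G_{Q\setminus\{i\}})$ and covariance $I/(1+x_i^2/2)$. Its squared distance $D_i^2$ to this span is therefore distributed as $\chi^2_{d+1}/(1+x_i^2/2)$. As $|x_i|\le16$, we have $D_i^2\ge d/258$ except with probability $e^{-\Omega(d)}$.

Given $G_Q$, the variable $(G_Q^\dagger w)(i)$ has law $\mathcal N(0,1/(2D_i^2))$. Since $\log k=o(d)$, w.h.p. these $k$ variables all have modulus at most 1. Then
$$|(G_Q^\dagger g_j)(i)|\ge|x_i|/2-1\ge3\qquad\text{for all }i\in Q.$$
The estimates are uniform in $x$. By Lemma 5, such a pair $(Q,j)$ exists w.h.p. for a standard Gaussian matrix. Finally,
$$c_{Q,j}(i)=\frac{\|g_i\|}{\|g_j\|}\,(G_Q^\dagger g_j)(i),\tag{5}$$
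so (G1) shows that no index of $Q$ is terminal. ∎

*Proof of Theorem 2(d):* Take $b=\sqrt k$, so that $\beta=2$. Under $\mathbb P_x$, the entries of $Gx$ are independent centered normal variables of variance $\|x\|^2/(1+\|x\|^2)<1$. Hence $\|Gx\|\le2\sqrt m$ w.h.p. By Lemma 5, a standard Gaussian matrix admits w.h.p. a vector $x$ and a subset $Q$ of cardinality $k$ such that
$$\|Gx\|\le2\sqrt m,\qquad\min_{i\in Q}|x_i|\ge\sqrt k,\qquad\sum_{j\notin Q}|x_j|=1.$$

We use the $\ell_1$ quotient property of Gaussian matrices ([18]; see [7, Chapter 11]). There are absolute constants $C,c>0$ such that, for $n\ge2m$, with probability at least $1-e^{-cm}$, every $y\in\mathbb R^m$ can be written as
$$y=Gu/\sqrt m\quad\text{with}\quad\|u\|_1\le C\sqrt{m/\log(en/m)}\;\|y\|.$$
Since $k\le m=o(k\log(n/k))$, we have $\log(en/m)\sim\log(n/k)$ and $m/\log(en/m)=o(k)$. Taking $y=Gx/\sqrt m$ gives $u$ with $Gu=Gx$ and $\|u\|_1=o(\sqrt k)$.

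Define $z_i=(x_i-u_i)\|g_i\|/\sqrt m$. Then $Az=0$. By (G1), $\min_{i\in Q}|z_i|\ge(0.98-o(1))\sqrt k$ and $\sum_{j\notin Q}|z_j|=o(\sqrt k)$. Lemma 4 shows that $Q$ is forbidden. ∎

## Appendix B. Technical results needed for the proof of Lemma 2

*Proof of (G1) and (G2):* For $|S|\le m$, the singular values of $G_S$ are within $\sqrt{|S|}+\tau$ of $\sqrt m$ with probability at least $1-2e^{-\tau^2/2}$ [7, Chapter 9].

Take $\tau=\sqrt m/100$. By (2), there are $e^{o(m)}$ subsets with $|S|\le k_0+1$. So w.h.p. all their singular values lie in $[0.98\sqrt m,1.02\sqrt m]$. This gives (G1) and the first part of (G2).

Taking $\tau=2\sqrt L$ shows that w.h.p.
$$\|G_S\|\le3\sqrt L\qquad\text{for all }|S|\le k_1.\tag{6}$$
As $L/m=O(\log k)$, the second part of (G2) follows. ∎

*Proof of (G3):* By eigenvalue interlacing, it suffices to treat $|S|=k_1$. Choose $\beta'$ with $2/(\ell\gamma)<\beta'<\beta$. Set $\delta=k^{-\beta'/2}$, $B=G/\sqrt m$ and $K=3\sqrt{L/m}$. Then $1\le K\le3\sqrt{\log(n/k)}$, so $k\log K=o(L)$. Fix a $(\delta/K)$-net of the unit sphere of $\mathbb R^{k_1}$ with at most $(3K/\delta)^{k_1}$ points.

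Suppose that (6) holds and that $B_S$ has $\ell$ singular values at most $\delta$. Approximate the corresponding right singular vectors by net points $u_1,\dots,u_\ell$. Then $\|B_Su_i\|\le2\delta$, and each $u_i$ is at distance at least $1-\sqrt\ell\,\delta\ge1/2$ from the span of the previous ones.

Fix a tuple with this last property. Given the previous images, $B_Su_i$ is Gaussian with covariance at least $I/(4m)$. Its density is thus at most $(2m/\pi)^{m/2}$. A ball of radius $2\delta$ in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}(2\delta)^m$. So all $\ell$ images lie in this ball with probability at most $(7\delta)^{\ell m}$.

The union bound over subsets and tuples is
$$e^{(1+o(1))L}(3K)^{\ell k_1}\,7^{\ell m}\,\delta^{\ell(d-2k_0)}=\exp\big[(1-\ell\beta'\gamma/2+o(1))L\big]\to0 .$$
By (G1), normalizing the columns changes the eigenvalues by a bounded factor, which is absorbed by $\beta>\beta'$. ∎

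*Proof of (G4):* Fix $Q$, a set $V\subset Q$ of $s$ rows, and a set $J$ of $s$ columns outside $Q$. Let $M$ consist of the rows $V$ of $G_Q^\dagger G_J$. By (5) and (G1), a violation of (G4) implies that all singular values of $M$ are at least $1/3$.

Condition on $G_{Q\setminus V}$. Let $X$ and $Y$ be the projections of $G_V$ and $G_J$ onto $\mathrm{span}(G_{Q\setminus V})^\perp$. They are independent standard Gaussian matrices in a space of dimension $D\ge d$, and $M=X^\dagger Y$ (see [1, Lemma 9]). Hence $XM$ is the projection of $Y$ onto $\mathrm{span}(X)$. The variables $\|X\|_F^2\sim\chi^2_{Ds}$ and $\|XM\|_F^2\sim\chi^2_{s^2}$ are therefore independent.

If all singular values of $M$ are at least $1/3$, then $\|X\|_F^2\le9\|XM\|_F^2$. This event has probability at most
$$\mathbb E\exp\Big(\frac{9\|XM\|_F^2-\|X\|_F^2}{36}\Big)=2^{s^2/2}\Big(\frac{19}{18}\Big)^{-Ds/2}\le e^{-ds/50}.$$
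By (2), the number of triples $(Q,V,J)$ is at most $e^{(1+o(1))L}n^{2s}=e^{o(ds)}$. ∎

## Appendix C. Behavior of a Gaussian matrix when a sparse vector is planted

*Proof of Lemma 5:* The planted law has density
$$Z=\mathbb E_x\big[(1+\|x\|^2)^{m/2}e^{-\|Gx\|^2/2}\big]$$
with respect to the law of $G$. The total variation distance is at most $\frac12(\mathbb EZ^2-1)^{1/2}$. With $x'$ an independent copy of $x$, Gaussian integration gives, as in [13],
$$\mathbb EZ^2=\mathbb E(1-\rho^2)^{-m/2},\qquad\rho=\frac{\langle x,x'\rangle}{\sqrt{(1+\|x\|^2)(1+\|x'\|^2)}}.$$
Let $U$ be the cardinality of the intersection of the two supports. Then $|\rho|\le4U/k$, $\mathbb EU=(k+1)^2/n$, and for integers $u\ge1$,
$$\mathbb P(U\ge u)\le\binom{k+1}u\Big(\frac{k+1}n\Big)^u\le\Big(\frac{e(k+1)^2}{nu}\Big)^u.\tag{7}$$
Fix $\delta>0$ with $5\delta<1-\beta\gamma/2$. We split the expectation in two.

*1) Contribution of $1-\rho^2\ge\delta$.* Here $(1-\rho^2)^{-m/2}\le e^{Cm\rho^2}$ with $C=1/(2\delta)$. Given the supports and the moduli, $\rho$ is a weighted sum of independent signs, of variance $\sigma^2\le16U/k^2$. Its even moments are at most those of $\mathcal N(0,\sigma^2)$.

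When $U\le u_0=k^2/(64Cm)$, the conditional expectation of $e^{Cm\rho^2}$ is thus at most
$$(1-2Cm\sigma^2)^{-1/2}\le1+32CmU/k^2.$$
These values of $U$ contribute at most $1+O(m/n)=1+o(1)$.

When $U>u_0$, we use $\rho^2\le|\rho|\le4U/k$ and (7). For a constant $C'$, the contribution is at most
$$\sum_{u\ge1}\Big(C'\,\frac mn\,e^{4Cm/k}\Big)^u .$$
This tends to zero because $m/k=o(\log(n/k))$.

*2) Contribution of $1-\rho^2<\delta$.* Let $\Delta$ be the distance from $x'$ to the line $\mathbb Rx$. Since $\Delta\le\|x'\|$,
$$1-\rho^2=\frac{1+\|x\|^2+\|x'\|^2+\|x\|^2\Delta^2}{(1+\|x\|^2)(1+\|x'\|^2)}\ge\frac{1+\Delta^2}{1+\|x'\|^2}\ge\frac{1+\Delta^2}{5kb^2}.\tag{8}$$
As $\Delta^2\ge b^2(k-U)$, the present case forces $U>(1-5\delta)k$. By the first bound in (7), this event has probability at most $e^{-(1-5\delta-o(1))L}$. It depends only on the supports.

On this event, condition on $x$ and on the subset $Q'$, the index $j'$ and the signs of $x'$. The vector $x'_{Q'}\in\mathbb R^k$ has density at most $b^{-k}$ and norm at most $2b\sqrt k$. Moreover, $\Delta$ is at least its distance to the line $\mathbb Rx_{Q'}$. Integrating along and across this line, and using $m\ge k$, the conditional expectation of $(1+\Delta^2)^{-m/2}$ is at most
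$$\frac{4b\sqrt k}{b^k}\int_{\mathbb R^{k-1}}\frac{dz}{(1+\|z\|^2)^{k/2}}=\frac{4\sqrt k}{b^{k-1}}\,\frac{\pi^{k/2}}{\Gamma(k/2)}=e^{O(k)}(kb^2)^{-(k-1)/2}.$$
By (8) and (2), the conditional expectation of $(1-\rho^2)^{-m/2}$ is at most
$$e^{O(m)}(kb^2)^{(d+1)/2}=e^{(\beta\gamma/2+o(1))L}.$$
The second contribution is therefore at most $\exp[-(1-5\delta-\beta\gamma/2-o(1))L]$, which tends to zero.

Hence $\mathbb EZ^2\le1+o(1)$. ∎
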